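# Decomposition of Belief Networks with Nearly Minimum Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

The work of reasoning in a decomposed belief network is measured by its total number of states, and the parallel time by its propagation delay. We optimize the two together when every clique is limited to $M$ states. Suppose some elimination ordering of an $n$-variable network gives such a clique tree with $S$ states and delay $D$. In time $f(M,\varepsilon)\,n^{1+o(1)}$ we find one with at most $S$ states and delay at most $(1+\varepsilon)D$, still within the limit $M$. Consequently, among all decompositions within the limit, we find one with exactly the minimum total number of states whose delay is within a factor $2+\varepsilon$ of the best such decomposition. We also show that, under the randomized Gap Exponential Time Hypothesis, the minimum delay over arbitrary fill-ins has no approximation scheme running in time $f(M,\varepsilon)\,n^{O(1)}$.

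## 1 Introduction

Decompositions of the same belief network can behave very differently on a parallel computer. A chain of 1023 binary variables has a decomposition with 4088 states and 512 levels. Repeated bisection gives at most 8184 states and at most 10 levels. Sometimes the speed is free: Wen (1990) exhibits two decompositions of one network, each with 176 states, whose delays differ by a factor of two.

Wen therefore proposed to minimize the total number of states and then, subject to that, the delay. Since a clique is processed in one parallel step only if its table fits the machine, we also impose a limit $M$ on the states of each clique. Three questions arise:

- Can the delay be nearly minimized without giving up any states?
- Can the whole trade-off between states and delay be computed in almost linear time for fixed $M$?
- Does it matter whether the fill-in comes from an elimination ordering?

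The closest earlier work is as follows.

1. Bodlaender and Kloks (1996) and Bodlaender (1996) minimize the largest clique in linear time when it is bounded. Bojańczyk and Pilipczuk (2017) explain this by a *dealternation lemma*, which rearranges an optimal elimination tree so that it rarely alternates between the sides of prescribed separations. These methods do not control delay.

2. Bodlaender and Hagerup (1998) obtain logarithmic depth by tripling the number of variables in a clique, and Pennock (1998) gives logarithmic time inference at a similar price. This may replace $M$ by $M^3$.

3. Bodlaender and Fomin (2005) minimize the total number of states on graphs of treewidth two and on graphs with few minimal separators. They do not consider delay.

4. The dynamic program of Arnborg et al. (1987) can be adapted to track both states and delay, but it takes time $n^{O(\log M)}$. Reidl et al. (2014) minimize elimination tree height in time exponential in that height, which under a clique limit can be linear in $n$.

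5. Simultaneous bounds on width and depth are studied structurally by Adler and Fluck (2024), and in circuit complexity by Bhargav et al. (2025).

In this paper we give an approximation scheme for the delay of clique trees of orderings (Theorem 4.1). It loses nothing in the clique limit or in the total number of states. To our knowledge, no fixed-parameter scheme was known even when the total number of states is ignored. Corollary 4.3 applies it to Wen's criterion. Theorem 5.1 shows that, under Gap-ETH, no such scheme exists for arbitrary fill-ins.

We follow the strategy of Bojańczyk and Pilipczuk, with two new ingredients. One is a *one-sided* rearrangement, which enlarges no table and delays only one side of a separation. The other is a system of deadlines which prevents these delays from accumulating. Rounding table entries over a balanced decomposition follows Lampis (2014). The hardness proof uses the self-matching strings of Haeupler and Shahrasbi (2017).

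## 2 Belief Networks and Their Decompositions

A network is represented by its neighborhood network, or moral graph, $G=(V,E)$, with $n=|V|$. In the framework of Wen (1990) every graph occurs, by taking one conditional constraint per edge. We assume $G$ is connected, since components can be handled independently.

Variable $v$ takes $a_v\ge2$ values. For $X\subseteq V$, put $\|X\|=\prod_{v\in X}a_v$, and let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$.

**Definition 2.1:** A *decomposition* is a rooted tree with a bag $\Omega_t\subseteq V$ at each node, such that every edge of $G$ lies in a bag and the bags containing any one variable form a nonempty subtree.

1. Its *total number of states* is $\sum_t\|\Omega_t\|$.
2. Its *delay* is the largest number of nodes on a path from the root.
3. It is *$M$-bounded* if $\|\Omega_t\|\le M$ for all $t$.

We recall how an ordering produces a decomposition (Blair and Peyton, 1993). Let $V_v$ be the component containing $v$ of the graph induced by $v$ and the earlier variables. These sets are the subtrees of the *elimination tree*. A rooted tree on $V$ is an elimination tree iff its subtrees induce connected graphs and every edge of $G$ joins a vertex to one of its ancestors. Any ordering that puts children before parents then produces it. Write

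$$\mathrm{sep}(v)=N(V_v),\qquad \mathrm{bag}(v)=\mathrm{sep}(v)\cup\{v\}.$$

A child $c$ of $v$ satisfies $\mathrm{sep}(c)\subseteq \mathrm{bag}(v)$, and is *tight* if equality holds. The maximal cliques of the filled graph are the bags of the vertices with no tight child.

**Definition 2.2:** A *plan* is an elimination tree in which each vertex is *glued* to at most one child, which must be tight. Its decomposition is obtained by contracting each glued path and giving it the bag of its lowest vertex.

Gluing wherever possible gives the usual clique tree of the ordering, and additional gluing increases neither states nor delay. So optimizing over plans is the same as optimizing over clique trees of orderings.

The total number of states of a plan is the sum of $\|\mathrm{bag}(v)\|$ over the vertices not glued to a child. Give glued edges length 0 and other edges length 1, and let the *depth* of a vertex be its distance from the root. The delay is one plus the maximum depth. If glued edges are given length 1 instead, this quantity is the *height* of the elimination tree.

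**Lemma 2.1:** Suppose an $M$-bounded decomposition has $S$ states and delay $D$. Then some $M$-bounded plan has at most $S$ states and delay at most $D\log_2M$. If $S$ is minimum among $M$-bounded decompositions, the delay can be made at most $2D$.

**Proof:** We first bound the states of the maximal cliques of a chordal graph on a set $\Omega$ by $\|\Omega\|$ (compare Bodlaender and Fomin, 2005). If the graph is not complete, it has nonadjacent simplicial vertices $u,v$. The maximal clique containing $u$ has at most $\|\Omega\setminus\{v\}\|$ states. By induction the others have at most $\|\Omega\setminus\{u\}\|$ together. Each bound is at most $\|\Omega\|/2$. By symmetry, equality requires both $\Omega\setminus\{u\}$ and $\Omega\setminus\{v\}$ to be cliques.

Let $R_t$ be the set of variables whose highest bag is $\Omega_t$, and eliminate these sets from the leaves upward. For $v\in R_t$ we have $\mathrm{bag}(v)\subseteq\Omega_t$. Hence the maximal cliques $\mathrm{bag}(v)$ with $v\in R_t$ have at most $\|\Omega_t\|$ states together. A path from the root of the elimination tree meets at most $D$ sets $R_t$, each of size at most $\log_2M$. This proves the first statement.

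If $S$ is minimum, equality holds at every $t$. There are then two possibilities. Either the first vertex eliminated from $R_t$ has bag $\Omega_t$, or the first two both have bags of size $|\Omega_t|-1$. In either case $R_t$, possibly without its first vertex, is a path of tight children. Gluing these paths gives delay at most $2D$. □

## 3 Basic Techniques for Rearranging a Plan

### 3.1 Pieces and Spines

For every $k$ there is a linear time algorithm which either finds that the treewidth exceeds $k$, or produces a binary decomposition with $O(\log n)$ levels and bags of at most $3k+3$ vertices (Bodlaender, 1996; Bodlaender and Hagerup, 1998). If an $M$-bounded plan exists, we thus obtain an auxiliary decomposition with bags of at most $w=O(\log M)$ vertices and at most $h=O(\log n)$ levels, where $h\ge2$.

The *piece* of an auxiliary node is the set of variables occurring only in its subtree. Discard the empty pieces, and take the lowest node with piece $V$ as the root. Then:

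- every piece $A$ has $|N(A)|\le w$;
- a piece consists of its at most two child pieces and at most $w$ further vertices;
- two pieces are either nested, or disjoint with no edge between them.

Fix an $M$-bounded plan and a piece $A\ne V$. Put $X=N(A)$ and $B=V\setminus(A\cup X)$, and call $A$ and $B$ the *sides*.

**Definition 3.1:** The *spine* consists of the vertices $v$ with $V_v\cap X\neq\emptyset$. A spine vertex $v$ is *ordinary* if $v\notin X$, it has exactly one spine child $c$, and $\mathrm{bag}(v)\cap X=\mathrm{sep}(c)\cap X$. A *stretch* is a maximal path of ordinary vertices. An *exit* of $A$ is a tree edge from a parent in $A$ to a child outside $A$.

The spine is a union of at most $w$ paths from the root. Along each of them, a member of $X$ leaves the bags at most once. Hence there are $O(w^2)$ non-ordinary spine vertices and $O(w^2)$ stretches.

A subtree off the spine is connected and avoids $X$, so it lies in one side. It contains a neighbor of its parent, so it lies in its parent's side unless the parent is in $X$. In particular, every exit is a spine edge. An ordinary vertex together with the off-spine subtrees attached to it is called a *unit*. Each unit lies in one side.

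### 3.2 One-Sided Shuffles

Suppose part of a stretch reads, from the top,

$$B_s\,A_s\,B_{s+1}\,A_{s+1}\cdots B_t\,A_t,\qquad s<t,$$

where the $A_j\subseteq A$ and $B_j\subseteq B$ are nonempty paths, called *blocks*. As there are no edges between the sides, $\alpha_j=\|\mathrm{bag}(v)\cap A\|$ is the same for all $v\in B_j$. Likewise $\beta_j=\|\mathrm{bag}(v)\cap B\|$ is the same for all $v\in A_j$. Suppose that

$$\alpha_s\le\alpha_j\quad\text{and}\quad\beta_t\le\beta_j\qquad(s\le j\le t).\tag{1}$$

The *shuffle* replaces this part by

$$B_s\,B_{s+1}\cdots B_t\,A_s\,A_{s+1}\cdots A_t .$$

Each vertex carries its unit with it. It is glued to its new spine child iff it was glued to its old one.

**Lemma 3.1:** A shuffle produces a plan, and:

1. No $\|\mathrm{bag}(v)\|$ increases, nor does the total number of states.
2. Only the units of $A_s,\dots,A_{t-1}$ can get deeper.
3. The ancestor relations within $A$ and within $V\setminus A$ are unchanged.
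4. If a set $Y$ contains $A$ or is disjoint from $A$, its number of exits does not increase.

**Proof:** Only the relative positions of units of different sides change. This gives statement 3, and shows that adjacent variables remain comparable.

Let $c$ be the spine child of the last vertex of $A_t$. Every changed subtree is the union of $V_c$, a final segment of the $A$-units, and a final segment of the $B$-units. Each of these segments is connected to $V_c$ without using the other side, because the old subtrees were connected and the sides are nonadjacent. So the new tree is an elimination tree.

Each changed subtree contains $V_c$ and is contained in the subtree at the top of $B_s$. These two subtrees have the same members and the same neighbors in $X$. Hence no bag changes within $X$. The part of $\mathrm{bag}(v)$ in the side of $v$ is also unchanged, since it depends only on the descendants of $v$ in that side and in $X$. The part in the other side now has $\alpha_s$ states for $v\in B_j$, and $\beta_t$ states for $v\in A_j$. By (1), no table grows.

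For an ordinary vertex $v$, the difference between $\mathrm{bag}(v)$ and the separator of its spine child lies in the side of $v$ and does not depend on the interleaving. So tight spine children remain tight. If $v$ has a tight child off the spine, then $\mathrm{bag}(v)$ avoids the other side. It still does so after the shuffle, and that child remains tight. Thus the gluing is valid and the same vertices are glued to a child, which proves statement 1.

Each vertex keeps the length of the spine edge below it. The vertices of the $B$-blocks only lose ancestors, and the total length above $A_t$ is unchanged. This proves statement 2.

For statement 4, move the $A$-blocks one at a time. Cutting out a block joins its parent to its spine child. If this new edge is an exit of $Y$, so was one of the two deleted edges, because the block lies wholly inside or wholly outside $Y$. Reinserting the block directly above a vertex of $A$ leaves the number of exits unchanged. □

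**Lemma 3.2:** Among any $4^M$ consecutive pairs $(B_j,A_j)$ there are indices $s<t$ satisfying (1).

**Proof:** Suppose there are no such indices, $\alpha$ takes at most $i$ values, and $\beta$ takes at most $j$ values. We show by induction that there are fewer than $2^{i+j}$ pairs. If $i=0$ or $j=0$, there are none.

Otherwise let $s$ be the first position of the minimum of $\alpha$, and $t$ the last position of the minimum of $\beta$. Then $t\le s$. The positions before $s$ omit a value of $\alpha$, and those after $s$ omit a value of $\beta$. So there are at most $2(2^{i+j-1}-1)+1$ pairs. Finally, all values lie in $\{1,\dots,M\}$. □

### 3.3 Deadlines

A variable lies in up to $h$ pieces and may be delayed for each. Allowing a delay of $\varepsilon D/h$ each time would cut a spine into about $h/\varepsilon$ parts, and our tables will be exponential in the number of parts. We now reduce this number to about $\sqrt h$.

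Fix $0<\varepsilon\le1$ and an $M$-bounded plan $T_0$ of delay at most $D$, with depth function $\delta$. The following definitions all refer to $T_0$.

A vertex $v$ is *inner* for a piece $A$ if $V_v\subseteq A$. It is *mixed* if $V_v$ meets both $A$ and its complement. Add an artificial vertex of depth 0 above the root, mixed for every piece. For inner $v$, let $p_A(v)$ be its lowest mixed ancestor.

Put $u=\varepsilon D/h$ and $g=\lceil\sqrt h\rceil$. Let $\langle x\rangle$ be the least number $u(1+\varepsilon)^j\ge x$ with $j$ a nonnegative integer. Thus $x\le\langle x\rangle\le(1+\varepsilon)x+u$ for $x\ge0$.

**Definition 3.2:** The *deadline* $d_A$ is defined on the mixed vertices as described below, and extended to the inner vertices by

$$d_A(v)=d_A(p)+\delta(v)-\delta(p),\qquad p=p_A(v).\tag{2}$$

For $A=V$, the artificial vertex has deadline 0, so $d_V=\delta$. If $A'$ is a child of $A$ and $v$ is mixed for $A'$, put

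$$d_{A'}(v)=\begin{cases}d_A(v),& v\text{ mixed for }A,\\ d_A(p)+\langle\delta(v)-\delta(p)\rangle,& v\text{ inner for }A,\ p=p_A(v).\end{cases}\tag{3}$$

If the level of $A'$ is a multiple of $g$, the values (3) are then rounded up to multiples of $gu$. The root piece has level 0.

**Lemma 3.3:** Wherever the deadlines are defined:

1. $d_A$ is nondecreasing down $T_0$.
2. $d_{A'}\ge d_A$ for a child $A'$ of $A$.
3. $d_A\le(1+\varepsilon)\delta+2\varepsilon D$.
4. $d_A$ takes at most $q_0=O(w\sqrt h\,\varepsilon^{-1}\log(h/\varepsilon))$ values on the mixed vertices.

**Proof:** Statement 1 follows by induction from (2) and (3), since both roundings are monotone.

Statement 2 is immediate if $v$ is mixed for $A'$. If $v$ is inner for $A'$, put $p'=p_{A'}(v)$. The vertices strictly below $p'$ on the path to $v$ are inner for $A$ as well. Hence $d_A(v)=d_A(p')+\delta(v)-\delta(p')\le d_{A'}(v)$.

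At level $i$, induction gives $d_A\le(1+\varepsilon)\delta+(i+g\lfloor i/g\rfloor)u$. This implies statement 3.

At a level divisible by $g$, the values on mixed vertices are multiples of $gu$ not exceeding $4D$, so there are $O(\sqrt h/\varepsilon)$ of them. At other levels, new values come only from the second case of (3). There the connected set $V_v$ contains some $x\in N(A')$, and $p_A(v)=p_A(x)$. So there are at most $w$ choices of $p$, and $O(\varepsilon^{-1}\log(h/\varepsilon))$ choices of the rounded distance. Summing over fewer than $g$ levels proves statement 4. □

A *run* of a piece in an ordering is a maximal interval of its variables.

**Theorem 3.4:** There is an $M$-bounded plan with no more states than $T_0$ and delay at most $(1+3\varepsilon)D$, produced by an ordering in which every piece has at most

$$q=O\!\left(4^Mw^4\sqrt h\,\varepsilon^{-1}\log(h/\varepsilon)\right)$$

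runs.

**Proof:** Start with $T_0$ and process the pieces, parents before children. Nothing is done for $V$. We maintain the following invariant: the current depth of each $v$ is at most $d_A(v)$, where $A$ is the lowest piece containing $v$ whose processing has begun. By Lemma 3.3(2), beginning a new piece preserves it.

When we reach $A$, each earlier piece either contains $A$ or is disjoint from and nonadjacent to $A$. So the ancestor relation within $A$ is still that of $T_0$. A subtree contained in $A$ is off the spine of every such piece, and shuffles preserve off-spine subtrees together with their parent edges. Hence the subtrees contained in $A$, and their parent edges, are also those of $T_0$. In particular, the spine vertices in $A$ are mixed for $A$ in $T_0$.

By Lemma 3.3, each stretch splits into at most $q_0$ subpaths on each of which the vertices of $A$ have a common deadline. Shuffle within these subpaths as long as possible, taking blocks to be maximal in their subpath. Each shuffle reduces the number of blocks. By Lemma 3.2, we finish with $\kappa=O(w^2q_04^M)$ exits of $A$. By Lemma 3.1(4), later pieces do not increase this number.

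Consider a spine vertex $v$ moved down by one of these shuffles. It ends above $A_t$, whose depth is unchanged and whose deadline equals $d_A(v)$. So $v$ meets its deadline. Any other vertex $y$ in its unit has $p_A(y)=v$ and lies at distance $\delta(y)-\delta(v)$ below $v$. It meets its deadline by (2). No other vertex gets deeper, so the invariant holds. By Lemma 3.3(3), the final delay is at most

$$1+(1+\varepsilon)(D-1)+2\varepsilon D\le(1+3\varepsilon)D.$$

It remains to choose the ordering. Fix a linear order of $V$ in which every piece is an interval. Sort the children of each vertex by it, and eliminate in reverse preorder.

The children of a vertex that lie in $A$ are consecutive. Therefore a run of $A$ in the preorder starts in one of three places: at the root, immediately after the subtree below an exit, or at the first child in $A$ of a vertex $p\notin A$. In the last case, either $p\in X$ or that child is on the spine. Each of the at most $w$ paths forming the spine enters $A$ at most $\kappa+1$ times. So $A$ has at most $1+\kappa+w+w(\kappa+1)$ runs. □

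## 4 Decomposition with Nearly Minimum Delay

**Theorem 4.1:** There is an algorithm which, given a network, integers $M,D$ and $0<\varepsilon\le1$, runs in time $f(M,\varepsilon)\,n^{1+o(1)}$ and does one of the following:

- It correctly reports that no $M$-bounded plan has delay at most $D$.
- It returns an $M$-bounded plan of delay at most $(1+\varepsilon)D$, with no more states than any $M$-bounded plan of delay at most $D$.

The same holds with height in place of delay.

We describe a plan by an ordering and a *flag* on each vertex glued to its parent. Such a description is an $M$-bounded plan iff every $v$ passes these checks:

- $\|\mathrm{bag}(v)\|\le M$;
- $v$ has at most one flagged child $c$, and this child has $\|\mathrm{sep}(c)\|=\|\mathrm{bag}(v)\|$;
- $v$ is unflagged if $\mathrm{sep}(v)=\emptyset$.

Charge $\|\mathrm{bag}(v)\|$ to $v$, less $\|\mathrm{sep}(v)\|$ if $v$ is flagged. The charges add up to the total number of states. The delay is the largest number of unflagged vertices on a downward path.

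### 4.1 Fragments and Records

A *fragment* of a piece $A$ is a list of at most $q$ nonempty sequences partitioning $A$, with flags. Let $A\ne V$, with $X$ and $B$ as before, and consider an $M$-bounded plan in which $A$ has at most $q$ runs. These runs form a fragment.

Divide the ordering into $O(q+w)$ *turns*: the runs of $A$, the runs of $B$, and the single vertices of $X$. At any moment, let $Z$ be the set already eliminated. The components of $G[Z]$ are subtrees of the elimination tree. Call a component *shared* if it meets $X$, and name it by its intersection with $X$. Every other component lies in one side.

For $P\subseteq X\cap Z$ and a side $Y$, let $P_Y$ be the union of $P$ and the components of $G[Z\cap Y]$ adjacent to $P$.

**Definition 4.1:** The *record* consists of:

1. the sequence of turn types, naming the vertex in each $X$-turn;
2. after each turn, the set $N(P_Y)\cap X$ and the number $\|N(P_Y)\cap Y\|$, for all $P$ and both sides $Y$;
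3. after each turn, which shared components have flagged roots;
4. for each $x\in X$, the number $\|\mathrm{sep}(c)\|$ of its flagged child $c$ with $V_c\subseteq A$, if there is one.

The numbers in item 2 are at most $M^w$, since the sets concerned are covered by the separators of at most $w$ shared components. So for fixed $M$ there are $2^{O(q)}$ possible records.

The entries in item 2 for singletons $P$ determine which vertices of $X\cap Z$ lie in a common component. The shared component named $P$ is $P_A\cup P_B$, so item 2 also determines the number of states of its separator.

The entries for $B$ do not change during a run of $A$. Hence a fragment and a record suffice to simulate each run of $A$, to check and charge its vertices, and to update item 3. They also determine item 4 and the entries for $A$ in item 2. In the same way, the record together with the ordering and flags outside $A$ suffices to simulate, check and charge all other turns.

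A fragment *fits* a record if its simulation has the prescribed number of runs, reproduces the entries it determines, and passes all checks. This includes the check that no $x\in X$ has two flagged children with subtrees in $A$. Its *cost* is the sum of its charges. Its *lengths* are the following $O(qw^2)$ counts of unflagged vertices, all available from the simulation.

- For each run, and shared components $C$ before it and $C'\supseteq C$ after it: the count $a(C,C')$ on the path from the root of $C'$ to the root of $C$, excluding the latter.
- For each run and shared component $C'$ after it: the largest count $a(C')$ on a downward path from the root of $C'$ avoiding the previously shared components.
- For each $x\in X$: the largest count $a(x)$ on a downward path in a child subtree of $x$ contained in $A$.

An empty maximum is 0.

For positive weights $\omega$ on $V$, the *$\omega$-delay* is the largest total weight of the unflagged vertices on a downward path.

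**Lemma 4.2:** Suppose an $M$-bounded plan has fragment $\varphi$ and record $\tau$ at $A$. Let $\varphi'$ fit $\tau$, with no greater cost and with each length at most $1+\eta$ times that of $\varphi$. Substituting the runs of $\varphi'$ for those of $\varphi$ gives an $M$-bounded plan with no more states. Moreover, let $\omega$ be constant on $A$, and obtain $\omega'$ by dividing it by $1+\eta$ on $A$. Then the new $\omega'$-delay is at most the old $\omega$-delay.

**Proof:** By induction over the turns, the new ordering has record $\tau$. Indeed, the entries determined inside $A$ agree because $\varphi'$ fits, and the other entries are computed from unchanged data. So all checks pass, and the charges outside $A$ are unchanged.

Let $H(C)$ be the weighted delay of a component, and let $\omega_A$ be the weight on $A$. A run of $A$ acts on the shared components by

$$H(C')=\max\Big\{\omega_A\,a(C'),\ \max_{C\subseteq C'}\big(H(C)+\omega_A\,a(C,C')\big)\Big\}.$$

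The only other way in which $A$ affects a shared component is the term $\omega_A\,a(x)$ in the maximum over the children of $x\in X$. None of the products of $\omega_A$ with a length increases, and all the updates are monotone. The last component is $V$, which is shared. □

### 4.2 The Algorithm

Put $\eta=\varepsilon/h$. To *round* a length, keep 0 and raise any other value to the next power of $1+\eta$.

```
Algorithm 4.1:
Input: A network, M, D and ε.
Output: A plan, or "none".
Method:
compute the pieces (answer "none" if the treewidth is too large);
for each piece A, children before parents {
    form all candidate fragments of A: take a stored fragment of
      each child, interleave their runs and the remaining vertices
      of A, choose the flags of those vertices, and concatenate
      consecutive parts into at most q runs;
    if A ≠ V, then for each record and each list of rounded lengths,
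      store a cheapest fitting candidate with those rounded lengths;
}
return a cheapest candidate for V that is an M-bounded plan of
delay at most exp(4ε)·D, or "none" if there is no such candidate;
```

**Proof of Theorem 4.1:** Let $T_0$ have the fewest states among the $M$-bounded plans of delay at most $D$. Start with the plan given by Theorem 3.4, and modify it as the algorithm proceeds. Give each vertex weight $(1+\eta)^i$, where $i$ is the number of unprocessed pieces containing it. The initial weighted delay is at most $(1+\eta)^h(1+3\varepsilon)D\le e^{4\varepsilon}D$.

When $A$ is reached, the current fragments of its children are stored ones, by induction. So the current fragment of $A$ is a candidate. If $A\neq V$, replace it by the stored fragment with the same record and rounded lengths. The weights are constant on $A$, so Lemma 4.2 shows that neither the number of states nor the weighted delay increases. The fragments of disjoint pieces are unchanged, as are the numbers of runs of ancestor pieces.

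At the root we therefore have a candidate with no more states than $T_0$ and delay at most $e^{4\varepsilon}D$. Running the algorithm with $\varepsilon/10$ gives the stated guarantee.

For the running time, let constants depend on $M$ and $\varepsilon$. Then $q=O(\sqrt{\log n}\,\log\log n)$, and each rounded length has $O(\log^2n)$ possible values. So each piece has $2^{O(q\log\log n)}$ stored fragments, candidates and records. One simulation takes time $O(q|A|\log n)$, using graph search in $G[A\cup X]$ between turns and union–find with bounded separator lists within runs. Since $\sum_A|A|\le nh$, the total time is

$$n\cdot2^{O(\sqrt{\log n}\,(\log\log n)^2)}\le f(M,\varepsilon)\,n\,2^{(\log n)^{2/3}}.$$

For height, give every edge length 1 in Section 3, and count all vertices in the lengths and weighted delays above. The proofs are otherwise identical. □

**Corollary 4.3:** If an $M$-bounded decomposition exists, then in time $f(M,\varepsilon)\,n^{1+o(1)}$ one can find one with exactly the minimum total number of states $S^*$ among them. Its delay is at most $1+\varepsilon$ times that of any $M$-bounded plan with $S^*$ states, and at most $2+\varepsilon$ times that of any $M$-bounded decomposition with $S^*$ states.

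**Proof:** By Lemma 2.1, running Theorem 4.1 with $D=n$ finds $S^*$. Run it also with accuracy $\varepsilon/5$ for every $D=\lfloor(1+\varepsilon/5)^j\rfloor\le n$. Among the outputs with $S^*$ states, return one of least delay. The loss relative to plans is at most $(1+\varepsilon/5)^2\le1+\varepsilon/2$. Lemma 2.1 gives the last statement. □

For an arbitrary budget of states, the same argument meets the budget and approximates the delay of the best $M$-bounded decomposition within a factor $(1+\varepsilon)\log_2M$.

## 5 Minimum Delay with Arbitrary Fill-in is Hard to Approximate

An arbitrary fill-in can advance through several independent parts of a network in one clique. We show that this freedom changes the complexity of the problem.

The randomized *Gap Exponential Time Hypothesis* (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts the following for some constants $c,\beta_0>0$. No bounded-error algorithm running in time $O(2^{cN})$ distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment falsifies at least a fraction $\beta_0$ of the clauses.

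**Theorem 5.1:** Under randomized Gap-ETH, no algorithm with running time $f(M,\varepsilon)\,n^{O(1)}$ approximates the minimum delay of an $M$-bounded decomposition within a factor $1+\varepsilon$. This holds even for binary variables.

The reduction passes through the following problem.

**Instance:** Sequences $0,\dots,r$ of items with positive integer sizes, and a capacity $s$.

**Question:** How few bins of capacity $s$ can hold the items, if the bin numbers must be nondecreasing along each sequence?

**Lemma 5.2:** Suppose the answer is $b$, and each sequence has total size greater than $s$. One can construct a binary network, of size polynomial in the total item size, whose minimum $M$-bounded delay lies between $b/2$ and $b/2+1$. Here $M$ depends only on $r$ and $s$.

**Proof:** Put $W=s+1$ and $M=2^{(r+1)W+s}$. For a sequence with partial sums $0=S_0<S_1<\dots<S_L$, make a *strand* with vertices $1,\dots,S_L+W$. Item $j$ becomes the clique $Q_j=\{S_{j-1}+1,\dots,S_j+W\}$. Any two vertices of a strand differing by at most $W$ are adjacent. Join the first $W$ vertices of all strands into one clique, and the last $W$ vertices of all strands into another.

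A packing gives a path of bags, one per bin. From each strand, a bag takes the cliques of the items in its bin, or the current window of $W$ vertices if there are none. It has $(r+1)W$ vertices plus the load of the bin. Rooting the path in the middle gives delay at most $b/2+1$.

Conversely, a decomposition of delay $D$ contains a path $\Pi$ of fewer than $2D$ bags from the first end clique to the second. The residue classes modulo $W$ give $W$ disjoint paths through each strand. Every bag of $\Pi$ therefore has at least $W$ vertices of each strand, and hence fewer than $2W$ of each.

Every vertex occurs on $\Pi$. Otherwise, take a component of the graph induced by the missing vertices. All its neighbors lie in one bag of $\Pi$. They include the $W$ vertices before its first vertex and the $W$ after its last, which is impossible. So $\Pi$ is itself a decomposition.

Put item $j$ in the first bag of $\Pi$ by which all of $Q_j$ has appeared. That bag contains $Q_j$. Suppose item $j+1$ were placed strictly earlier. At that bag, let $v$ be the first vertex of the strand not yet seen. It precedes $Q_{j+1}$, and its $W$ predecessors must still be in the bag. Together with $Q_{j+1}$ they give more than $2W$ vertices, a contradiction. So the order is respected.

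Finally, each strand contributes to a bag at least $W$ vertices plus the total size of its items placed there. Every load is thus at most $s$, and $b<2D$. □

**Proof of Theorem 5.1:** We encode a truth assignment in the offsets between the sequences.

*Inequalities.* For each clause, write down $0\le y\le1$ for each of its variables, and the inequality saying that its literals sum to at least 1. This gives $m=O(N)$ inequalities $\sum_y c_{ty}\,y\le c_t$. Each has at most three nonzero coefficients, all $\pm1$, and $|c_t|\le3$. In the satisfiable case there is a 0–1 solution. In the other case every integer vector violates at least $\beta m$ inequalities, where $\beta=\beta_0/7$.

Fix $R=\lceil100/\beta\rceil$ and a constant $r$ to be chosen later. We may assume that $m$ is large compared with $r$. Put $\ell=\lceil N/r\rceil$, and give each variable $y$ a distinct pair consisting of a group $i(y)\in\{1,\dots,r\}$ and a position $j(y)\in\{0,\dots,\ell-1\}$. Write $b[j]$ for digit $j$ of $b$ in base $R$.

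Define

$$g_i(b,t)=\sum_{i(y)=i}c_{ty}\,b[j(y)]\quad(i\ge1),\qquad g_0(b,t)=-c_t-\sum_yc_{ty}\,b[j(y)].$$

Call $(b,t)$ *exempt* if, for some variable $y$ of inequality $t$, the digit of $b$ in position $j(y)$ or $j(y)-1$ is at least $R-2$. For exempt pairs, redefine $g_0(b,t)=-3R$. Always $|g_i|\le3R$.

The condition $\sum_{i=0}^r g_i(b_i,t)\le0$ holds whenever $(b_0,t)$ is exempt. Otherwise it says exactly that inequality $t$ is satisfied by

$$y=b_{i(y)}[j(y)]-b_0[j(y)].\tag{4}$$

*Synchronization.* Let $\mu=\beta/(12r)$ and $K=\lceil8^{1/\mu}\rceil$. Choose $\sigma_1,\dots,\sigma_m$ independently and uniformly from $\{1,\dots,K\}$. With probability at least $1-2^{-m}$, every increasing partial map $t\mapsto t'$ with $t'\ne t$ and $\sigma_{t'}=\sigma_t$ has fewer than $\mu m$ pairs. Indeed, there are at most $4^m$ increasing partial maps. The pairs of such a map without fixed points form disjoint paths, so $j$ prescribed equalities hold with probability $K^{-j}$. Assume from now on that $\sigma$ has this property.

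Put $Q=(r+1)K+1$, and define

$$p_i(\sigma)=Q^{2r+1}+\sigma Q^{r+i}+Q^i\quad(i\ge1),\qquad p_0(\sigma)=Q^{2r+1}+(K-\sigma)\sum_{i=1}^rQ^{r+i}.$$

The sum $P=\sum_{i=0}^rp_i(\sigma)$ is independent of $\sigma$. A multiset of these numbers with sum at most $P$ has at most $r+1$ members, so adding them in base $Q$ causes no carries. Its sum equals $P$ iff it is $\{p_0(\sigma),\dots,p_r(\sigma)\}$ for a single $\sigma$.

*Items.* Put

$$\gamma=\frac{\beta}{24P(r+1)},\qquad\Lambda=\lceil3(r+1)/\gamma\rceil,\qquad H=6R(r+1).$$

Each sequence has blocks $b=0,\dots,\Lambda R^\ell-1$, and each block has items $t=1,\dots,m$. Thus each sequence has $L=\Lambda R^\ell m$ items. Item $(b,t)$ of sequence $i$ has size

$$H\,p_i(\sigma_t)+g_i(b,t)+3R,$$

and the capacity is $s=HP+3R(r+1)$. Every item fits in a bin by itself.

The $p$-values in a bin sum to at most $P$. Call the bin *perfect* if they sum to exactly $P$. Such a set of items has one item from each sequence, all with the same symbol, and it fits iff its $g$-values sum to at most 0.

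*The satisfiable case.* Given a 0–1 solution, let $d_i=\sum_{i(y)=i}y\,R^{j(y)}$ and $d_0=0$. For each $b<(\Lambda-1)R^\ell$ and each $t$, pack the items $(b+d_i,t)$ of all sequences together. Unless $(b,t)$ is exempt, no carry affects the relevant digits, so (4) recovers the solution on inequality $t$. These bins therefore fit. Packing the remaining initial and final items singly uses at most

$$L+(r+1)L/\Lambda\le(1+\gamma/3)L$$

bins in total.

*The other case.* Suppose $(1+\gamma)L$ bins suffice. The $p$-values of all items sum to $LP$, so at most $\gamma LP$ bins are imperfect.

The *span* of a block of sequence 0 is the interval of bins from its first item to its last. A bin lies in at most two spans. On average, then, a span has at most $2\gamma Pm$ imperfect bins. Also, on average a block has at most $12m/R$ exempt items. By Markov's inequality, some block $b_0$ is within three times both bounds. The imperfect bins of its span hold at most $6\gamma P(r+1)m=\beta m/4$ items, and the block has at most $0.36\,\beta m$ exempt items.

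Within this span, each sequence $i\ge1$ has at most $2m$ items, and so meets at most three blocks. For each of these blocks, the perfect bins define an increasing partial map from the indices of sequence 0 to those of sequence $i$, preserving symbols. Hence at most $3r\mu m=\beta m/4$ perfect bins in the span contain unequal indices $t$.

The offset between sequences $i$ and 0 changes only in imperfect bins, and by less than $m$ over the span. So in all the remaining perfect bins, sequence $i$ is in one fixed block $b_i$. The vector (4) therefore satisfies at least

$$(1-\beta/4-\beta/4-0.36\,\beta)\,m>(1-\beta)m$$

inequalities, a contradiction.

*Running time.* By Lemma 5.2, approximating the delay with $\varepsilon=\gamma/3$ distinguishes the two cases for large $N$. Both $M$ and $\varepsilon$ depend only on $r$ and $\beta$, and the network has $O_r(NR^{N/r})$ variables. An algorithm with running time $f(M,\varepsilon)n^C$ would thus distinguish them in time $R^{O(CN/r)}N^{O(1)}$. Since $R$ and $C$ do not depend on $r$, a sufficiently large constant $r$ contradicts Gap-ETH. □

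## 6 Conclusions

When each clique is limited to $M$ states, the trade-off between total states and delay over all elimination orderings can be approximated in almost linear time. The only loss is a factor $1+\varepsilon$ in the delay. For Wen's criterion over all $M$-bounded decompositions, the total number of states is optimal and the delay is within a factor $2+\varepsilon$. When arbitrary fill-ins are allowed and the total number of states is unrestricted, Gap-ETH excludes a fixed-parameter approximation scheme.

The function $f$ obtained here is far too large for direct use. We leave open whether the exact minimum delay over orderings is fixed-parameter tractable, and whether the factors $2+\varepsilon$ and $(1+\varepsilon)\log_2M$ for arbitrary decompositions can be reduced.
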